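# A Strongly Convergent Inertial Method That Keeps Its Rates under Error Bounds, for Monotone Variational-like Inequalities with Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Farid and Aldosary proposed an inertial method for a common solution of a variational-like inequality, an inverse strongly monotone variational inequality, and fixed point problems for relatively nonexpansive multivalued mappings in a 2-uniformly convex, uniformly smooth Banach space. Their method has no anchor, and it need not converge to the stated limit $\Pi_\Lambda p_0$. For a monotone trifunction and suitably bounded parameters, we add an anchor that acts only when a computable gap exceeds an adaptive tolerance. For each prescribed $\varepsilon\ge0$ and every solvable problem, the iterates converge in norm to a solution $\bar x$ with $\phi(\bar x,\Pi_\Lambda p_0)\le\varepsilon$. Suppose also that a Hölder error bound of order $\gamma$, measured by the Lyapunov function $\phi$, holds near $\bar x$. If $\varepsilon>0$, the anchor is used only finitely often, and the error decays linearly for $\gamma=1$ and as $O(n^{-\gamma/(2-2\gamma)})$ for $\gamma<1$. If $\varepsilon=0$, the error is $O(n^{-\gamma/(4-2\gamma)})$. The method needs no knowledge of this bound. For relatively nonexpansive mappings on $\ell^2$, no deterministic method improves either exponent.

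**Keywords:** variational-like inequality; relatively nonexpansive multivalued mapping; inertial method; strong convergence; error bound; lower bound

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

In this paper $Y$ is a real 2-uniformly convex and uniformly smooth Banach space, $J:Y\to Y^*$ is its normalized duality mapping, and $X\subset Y$ is nonempty, closed and convex. The Lyapunov function is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Alber's generalized projection $\Pi_Cy$ is the minimizer of $\phi(\cdot,y)$ over a nonempty closed convex set $C$ [1].

Given $h:X^3\to\mathbb R$ and $b:X^2\to\mathbb R$, the generalized mixed variational-like inequality problem (GMVLIP) asks for $u\in X$ with
$$h(y,u;u)+b(u,y)-b(u,u)\ge0\qquad(y\in X).\tag{1}$$
Given $D:Y\to Y^*$, the variational inequality problem (VIP) asks for $u\in X$ with
$$\langle y-u,Du\rangle\ge0\qquad(y\in X).\tag{2}$$
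We write $\Lambda$ for the set of common solutions of (1), (2) and $u\in T_iu$, $1\le i\le N$, where the $T_i$ are relatively nonexpansive multivalued mappings.

Farid and Aldosary [2] studied the following scheme, in which $\Upsilon_\tau$ is the resolvent of (1):
$$\begin{cases}
t_n=J^{-1}(Jp_n+\alpha_n(Jp_n-Jp_{n-1})),\qquad q_n=\Pi_XJ^{-1}(Jt_n-\delta_nDt_n),\\
s_n=\Pi_XJ^{-1}(\zeta_nJt_n+(1-\zeta_n)Jq_n),\\
p_{n+1}=J^{-1}\big(\mu_{n,0}J\Upsilon_{\tau_n}s_n+\sum_{i=1}^N\mu_{n,i}Jv_{n,i}\big),\qquad v_{n,i}\in T_is_n .
\end{cases}\tag{3}$$
Their Theorem 1 asserts that $p_n\to\Pi_\Lambda p_0$, and their experiments show rapid convergence. The assertion needs repair. Take $X=Y=\mathbb R$, $h=b=0$, $D=0$, $T_ix=\{x\}$ and $p_1>p_0$. Then $(p_n)$ increases, while $\Pi_\Lambda p_0=p_0$. Moreover, unanchored proximal and projection iterations can fail to converge in norm even in Hilbert space [3,4].

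The usual remedies are a Halpern anchor and a hybrid projection. See [5,6] for general principles and [7–10] for problems of the present type. Both remedies force convergence to the solution nearest to the anchor, and the known rates are sublinear. Pang [11] treated Haugazeau's method under a linear error bound. Barros, Guigues, Behling and Santos [12] treated Halpern's method in $\mathbb R^m$ under Hölder error bounds.

Unanchored methods are much faster under the same bounds. In Hilbert space they converge linearly when $\gamma=1$ and at the rate $n^{-\gamma/(2-2\gamma)}$ when $\gamma<1$ (Borwein, Li and Tam [13]). Restarted Halpern methods also attain linear rates on sharp finite-dimensional problems [14], but they discard the original anchor.

**Question:** Can one method converge in norm on every solvable problem, locate $\Pi_\Lambda p_0$ to a prescribed accuracy, and still have the unanchored rates whenever an unknown Hölder error bound holds?

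**Answer:** Yes, for every positive accuracy (Theorem 1). At accuracy zero the same method gives the limit claimed in [2], but at a slower rate. Theorem 2 shows that this loss is unavoidable for every deterministic method, and so for the Halpern and hybrid methods above.

Several ideas come from earlier work.

- He, Xu, Dong and Mei [15] used adaptive anchor weights for nonexpansive mappings in Hilbert space. Their alternative, that either the anchor prevails or the path has finite length, underlies our two cases.
- Our lower model of $\phi(\cdot,p_0)$ on $\Lambda$ is in the spirit of Haugazeau's method [6] and of quadratic averaging [16].
- Paying for inertia out of a certified decrease follows Sadeghi, Banert and Giselsson [17].
- The proof in [2] uses $D=0$ on $\Lambda$. Nakajo [18] removed such a condition for a hybrid method, and we do not need it either.

We do not claim the individual rate exponents as new in Euclidean space. To our knowledge, the new points are the triggering rule, the proof that it fires only finitely often under an error bound, the resulting combination of unconditional strong convergence with the unanchored rates, and the lower bounds for all $\gamma\in(0,1]$.

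Section 2 collects the assumptions and one-step estimates. Section 3 contains the theorems and their consequences. Section 4 works out an example, and Section 5 concludes.

## 2. Preliminaries

The mapping $J$ is bijective and uniformly continuous on bounded sets. There is $\kappa\in(0,1]$, with $\kappa=1$ in Hilbert space, such that the following hold.

- **(L1)** $\kappa\|x-y\|^2\le\phi(x,y)\le\kappa^{-1}\|Jx-Jy\|^2$.
- **(L2)** $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle$.
- **(L3)** If $Jp=\sum_i\mu_iJv_i$ and $\sum_i\mu_i=1$, then $\sum_i\mu_i\phi(u,v_i)=\phi(u,p)+\sum_i\mu_i\phi(p,v_i)$.
- **(L4)** If $q=\Pi_Cy$ and $u\in C$, then $\langle u-q,Jq-Jy\rangle\ge0$ and $\phi(u,q)+\phi(q,y)\le\phi(u,y)$.

The lower bound in (L1) is due to Xu [19]. The upper bound follows from it and the identity $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. Expanding the definitions gives (L2) and (L3), and (L4) is in [1].

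**Definition 1.** The mapping $D$ is $\sigma$-inverse strongly monotone if $\langle x-y,Dx-Dy\rangle\ge\sigma\|Dx-Dy\|^2$ for all $x,y\in Y$.

A mapping $T$ from $X$ to the nonempty subsets of $X$ is relatively nonexpansive if $F(T)=\{u:u\in Tu\}$ is nonempty and:

1. $\phi(u,v)\le\phi(u,x)$ for $u\in F(T)$, $x\in X$ and $v\in Tx$;
2. $x_n\rightharpoonup u$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $u\in F(T)$.

**Assumption 1.**

1. $h(\cdot,x;w)$ is convex and lower semicontinuous, $h(y,x;\cdot)$ is continuous on segments, $h(y,x;w)=-h(x,y;w)$, and $h(y,x;y)\ge h(y,x;x)$.
2. $b$ is continuous and convex in its second argument, and $b(x,x)-b(x,y)-b(y,x)+b(y,y)\ge0$.
3. $D$ is $\sigma$-inverse strongly monotone with $\sigma>0$, each $T_i$ is relatively nonexpansive, and $\Lambda\neq\emptyset$.
4. $0<\inf\delta_n\le\sup\delta_n<2\sigma\kappa$, $\ \inf\tau_n>0$, $\ \inf_{n,i}\mu_{n,i}>0$, and $\sum_{i=0}^N\mu_{n,i}=1$.

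Bounds like those in item 4 are used in the proof in [2], although they are not stated there. In place of the last condition of item 1, [2] assumes $h(y,x;y)-h(y,x;x)\ge\alpha(x,y)$. The left side is symmetric in $x$ and $y$, so our condition holds whenever $\alpha(x,y)+\alpha(y,x)\ge0$.

Some restriction of this kind is needed for $\Pi_\Lambda$ to be defined. The data $X=[-1,1]$, $h(y,x;w)=-w(y-x)$, $b=0$ and $\alpha(x,y)=-(x-y)^2$ are allowed in [2], and (1) then has the solution set $\{-1,0,1\}$.

Put $f(x,y)=h(y,x;x)+b(x,y)-b(x,x)$. Then $f(x,\cdot)$ is convex and lower semicontinuous, $f(x,x)=0$, and
$$f(x,y)+f(y,x)\le0.\tag{4}$$
The next lemma is standard (compare [8]). We prove it because $X$ may be unbounded.

**Lemma 1.** *Under Assumption 1:*

*(i) A point $u\in X$ solves (1) if and only if $f(y,u)\le0$ for all $y\in X$. It solves (2) if and only if $\langle y-u,Dy\rangle\ge0$ for all $y\in X$.*

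*(ii) For $s\in Y$ and $\tau>0$ there is a unique $z=\Upsilon_\tau s\in X$ with*
$$f(z,y)+\tau^{-1}\langle y-z,Jz-Js\rangle\ge0\qquad(y\in X).\tag{5}$$

*(iii) $\Lambda$ is closed and convex.*

**Proof.** (i) Necessity follows from (4). Conversely, let $y_\lambda=u+\lambda(y-u)$ with $0<\lambda\le1$. Antisymmetry and convexity give
$$0\le-f(y_\lambda,u)\le\lambda\big[h(y,u;y_\lambda)+b(y_\lambda,y)-b(y_\lambda,u)\big].$$
Divide by $\lambda$ and let $\lambda\to0$. Problem (2) is the case $h(y,x;w)=\langle y-x,Dw\rangle$, $b=0$.

(ii) Let $\psi=\phi(\cdot,s)/(2\tau)$. Replacing $b(x,y)$ by $b(x,y)+\psi(y)$ preserves item 2 of Assumption 1 and turns $f$ into $\tilde f(x,y)=f(x,y)+\psi(y)-\psi(x)$.

The sets $G(y)=\{z\in X:\tilde f(y,z)\le0\}$ are closed and convex. They are bounded because $f(y,\cdot)$ has a continuous affine minorant, so they are weakly compact. If a convex combination $z$ of $y_1,\dots,y_m$ lay in no $G(y_j)$, then (4) would give $\tilde f(z,y_j)<0$ for all $j$. This would force $\tilde f(z,z)<0$, which is false.

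By Ky Fan's KKM lemma [20], the sets $G(y)$ have a common point $z$. The argument in (i) gives $\tilde f(z,\cdot)\ge0$. Evaluating at $z+\lambda(y-z)$, using convexity of $f(z,\cdot)$, and letting $\lambda\to0$ yields (5). If $z'$ also satisfies (5), adding the two inequalities gives $\langle z-z',Jz-Jz'\rangle\le0$, so $z=z'$.

(iii) The solution sets of (1) and (2) are closed and convex by (i). Also,
$$F(T_i)=\{u\in X:\phi(u,v)\le\phi(u,x)\text{ for all }x\in X,\ v\in T_ix\},$$
where the inclusion $\supset$ follows by taking $x=u$. Each of these inequalities is affine in $u$. ∎

Given $t_n\in Y$, the *basic step* is
$$\begin{cases}
q_n=\Pi_XJ^{-1}(Jt_n-\delta_nDt_n),\\
v_{n,0}=\Upsilon_{\tau_n}q_n,\qquad v_{n,i}\in T_iq_n\quad(1\le i\le N),\\
p_{n+1}=J^{-1}\big(\sum_{i=0}^N\mu_{n,i}Jv_{n,i}\big),
\end{cases}\tag{6}$$
with arbitrary selections $v_{n,i}$. We attach to it the nonnegative number
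$$E_n=\Big(1-\frac{\delta_n}{2\sigma\kappa}\Big)\phi(q_n,t_n)+\mu_{n,0}\,\phi(v_{n,0},q_n)+\sum_{i=0}^N\mu_{n,i}\,\phi(p_{n+1},v_{n,i}).\tag{7}$$

**Lemma 2.** *Under Assumption 1, for every sequence $(t_n)$ in $Y$:*

- **(S1)** *$\phi(u,p_{n+1})\le\phi(u,t_n)-E_n$ for all $u\in\Lambda$.*
- **(S2)** *If $(t_n)$ is bounded and $E_n\to0$, then every weak cluster point of $(t_n)$ lies in $\Lambda$.*

**Proof.** (S1) Since $\langle q_n-u,Du\rangle\ge0$,
$$\begin{aligned}
\langle u-q_n,Dt_n\rangle&\le\langle u-q_n,Dt_n-Du\rangle\\
&\le-\sigma\|Dt_n-Du\|^2+\|t_n-q_n\|\,\|Dt_n-Du\|\le\frac{\phi(q_n,t_n)}{4\sigma\kappa}.
\end{aligned}$$
By (L4), $\langle u-q_n,Jq_n-Jt_n\rangle\ge-\delta_n\langle u-q_n,Dt_n\rangle$. Hence (L2) gives
$$\phi(u,q_n)\le\phi(u,t_n)-\Big(1-\frac{\delta_n}{2\sigma\kappa}\Big)\phi(q_n,t_n).$$
Since $f(v_{n,0},u)\le0$, (5) and (L2) give $\phi(u,v_{n,0})\le\phi(u,q_n)-\phi(v_{n,0},q_n)$. For $i\ge1$ we have $\phi(u,v_{n,i})\le\phi(u,q_n)$. Now apply (L3).

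(S2) By (L1), the differences $q_n-t_n$, $v_{n,0}-q_n$ and $p_{n+1}-v_{n,i}$ tend to $0$. Hence so does $q_n-v_{n,i}$. Let $t_n\rightharpoonup u$ along a subsequence. Then $u\in X$, and $u\in F(T_i)$ for each $i$.

Fix $y\in X$. Monotonicity and Lipschitz continuity of $D$, together with (L4), give
$$\langle y-q_n,Dy\rangle\ge\langle y-q_n,Dq_n-Dt_n\rangle+\delta_n^{-1}\langle y-q_n,Jt_n-Jq_n\rangle\to0 .$$
By (4) and (5),
$$f(y,v_{n,0})\le\tau_n^{-1}\langle y-v_{n,0},Jv_{n,0}-Jq_n\rangle\to0 .$$
Thus $\langle y-u,Dy\rangle\ge0$ and, by weak lower semicontinuity, $f(y,u)\le0$. Lemma 1(i) shows that $u\in\Lambda$. ∎

**Definition 2.** For $t\in Y$ let $d(t)=\phi(\Pi_\Lambda t,t)^{1/2}$. Let $r(t)$ be the infimum of $E_n^{1/2}$, over all $n$ and all selections, when (6) is applied to $t_n=t$. For a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, the *error bound $\omega$ holds near $\bar x$* if
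$$d(t)\le\omega(r(t))\quad\text{for all }t\text{ in a neighbourhood of }\bar x .$$
It is *Hölder of order* $\gamma\in(0,1]$ if $\omega(s)=cs^\gamma$ for some $c\ge1$. Remark 2 compares this with the usual notion.

**Lemma 3.** *Let $\beta,C>0$ and $a_n\ge0$. If $a_{n+1}^{1+\beta}\le C(a_n-a_{n+1})$ for all $n\ge m$, then $a_n=O(n^{-1/\beta})$.*

**Proof.** The sequence is nonincreasing from $m$ on, and we may assume it is positive. If $a_{n+1}\ge a_n/2$, then
$$a_{n+1}^{-\beta}-a_n^{-\beta}\ge\beta(a_n-a_{n+1})a_n^{-1-\beta}\ge\beta2^{-1-\beta}/C .$$
Otherwise $a_{n+1}^{-\beta}-a_n^{-\beta}\ge(2^\beta-1)a_m^{-\beta}$. Sum over $n$. ∎

## 3. Main Result

Fix an accuracy $\varepsilon\ge0$ and integers $1=n_0<n_1<\cdots$ with $n_{k+1}\ge2n_k$, for instance $n_k=2^k$. Choose $p_0\in Y$, and set $t_1=p_1=w_0=p_0$ and $\ell_1=c_0=\zeta_0=0$. For $n\ge1$ perform three steps.

**Step 1 (basic step).** Compute $p_{n+1}$ and $E_n$ from $t_n$ by (6) and (7).

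**Step 2 (inertia).** Put
$$\begin{aligned}
w_n&=J^{-1}\big(Jp_{n+1}+\alpha_n(Jp_{n+1}-Jp_n)\big),\\
c_n&=\phi(p_{n+1},w_n)+\alpha_n\big(\phi(p_{n+1},p_n)+c_{n-1}-E_n\big).
\end{aligned}$$
If $\zeta_{n-1}>0$, take $\alpha_n=0$. Otherwise take any $\alpha_n\ge0$ for which $c_n\le E_n/2$.

**Step 3 (anchor).** Compute the gap $g_n$ and the tolerance $\varepsilon_n$:
$$g_n=\phi(w_n,p_0)-\ell_n-\frac{E_n}2,\qquad
L_n=\sum_{k:\,n_{k+1}\le n}\|t_{n_{k+1}}-t_{n_k}\|,\qquad
\varepsilon_n=\frac{\varepsilon}{\ln(e+L_n)} .$$
Then set
$$\zeta_n=\begin{cases}\dfrac{\kappa g_n}{2\|Jw_n-Jp_0\|^2},&g_n>\varepsilon_n,\\[2mm]0,&g_n\le\varepsilon_n,\end{cases}
\qquad
\begin{aligned}
t_{n+1}&=J^{-1}\big(\zeta_nJp_0+(1-\zeta_n)Jw_n\big),\\
\ell_{n+1}&=\ell_n+\tfrac12E_n+\tfrac12\zeta_ng_n .
\end{aligned}$$

The choice $\alpha_n=0$ is always admissible. When $\zeta_{n-1}=0$ and $E_n>0$, so is every sufficiently small $\alpha_n>0$. No summability condition is imposed on the inertia.

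The sequence $(\ell_n)$ is nonnegative and nondecreasing. If $g_n>\varepsilon_n$, then $0<g_n\le\phi(w_n,p_0)\le\kappa^{-1}\|Jw_n-Jp_0\|^2$, so $\zeta_n$ is well defined and lies in $(0,\frac12]$. We then call $n$ an *anchor step*. Between anchor steps the iteration has the form (3) with $s_n=q_n$.

**Theorem 1.** *Let $Y$ be 2-uniformly convex and uniformly smooth, let Assumption 1 hold, and let $(p_n)$ be generated by Steps 1–3. Put $\hat x=\Pi_\Lambda p_0$.*

*(a) The sequence $(p_n)$ converges in norm to a point $\bar x\in\Lambda$ with $\phi(\bar x,\hat x)\le\varepsilon$, and $\sum_nE_n\le2\phi(\hat x,p_0)$. If $\varepsilon=0$, or if there are infinitely many anchor steps, then $\bar x=\hat x$.*

*(b) Let $\varepsilon>0$, and let an error bound $\omega$ with $\sum_k\omega(n_k^{-1/3})<\infty$ hold near $\bar x$. Then there are only finitely many anchor steps.*

*(c) Let $\varepsilon>0$, and let a Hölder error bound $\omega(s)=cs^\gamma$ hold near $\bar x$. Then (b) applies, and*
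$$\|p_n-\bar x\|=\begin{cases}O\big((1-\frac1{2c^2})^{n/2}\big),&\gamma=1,\\[1mm] O\big(n^{-\gamma/(2-2\gamma)}\big),&0<\gamma<1.\end{cases}$$

*(d) Let $\varepsilon=0$, and let a Hölder error bound of order $\gamma$ hold near $\hat x$. Then*
$$\|p_n-\hat x\|=O\big(n^{-\gamma/(4-2\gamma)}\big).$$

**Proof.** Put $R=\phi(\hat x,p_0)$. The letter $C$ denotes constants that do not depend on $n$.

*The inertial step.* We claim that
$$\phi(u,w_n)\le\phi(u,p_{n+1})+c_n\qquad(u\in\Lambda,\ n\ge0).\tag{8}$$
This is clear if $n=0$ or $\alpha_n=0$. Otherwise $\zeta_{n-1}=0$, so $t_n=w_{n-1}$. By (S1) and induction,
$$\phi(u,p_{n+1})-\phi(u,p_n)\le c_{n-1}-E_n .$$
Since $(1+\alpha_n)Jp_{n+1}=Jw_n+\alpha_nJp_n$, (L3) gives
$$\phi(u,w_n)=\phi(u,p_{n+1})+\phi(p_{n+1},w_n)+\alpha_n\big[\phi(p_{n+1},p_n)+\phi(u,p_{n+1})-\phi(u,p_n)\big].$$
This proves (8). Combining (8) with (S1) and $c_n\le E_n/2$, we get
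$$\phi(u,w_n)\le\phi(u,t_n)-\tfrac12E_n\qquad(u\in\Lambda,\ n\ge1).\tag{9}$$

*The lower model.* Next we show that
$$\phi(u,t_n)+\ell_n\le\phi(u,p_0)\qquad(u\in\Lambda,\ n\ge1).\tag{10}$$
Equality holds for $n=1$. Assume (10) for $n$ and put $m_n=\ell_n+E_n/2$. By (9),
$$\phi(u,w_n)+m_n\le\phi(u,p_0).$$
If $\zeta_n=0$, this is (10) for $n+1$.

Suppose $\zeta_n>0$. Write $t=t_{n+1}$ and $B_n=\|Jw_n-Jp_0\|$. By (L2), (L1) and the choice of $\zeta_n$,
$$\begin{aligned}
\zeta_n\phi(t,p_0)+(1-\zeta_n)\phi(t,w_n)
&=\zeta_n\phi(w_n,p_0)+\phi(t,w_n)+2\zeta_n\langle t-w_n,Jw_n-Jp_0\rangle\\
&\ge\zeta_n(m_n+g_n)+\kappa\|t-w_n\|^2-2\zeta_nB_n\|t-w_n\|\\
&\ge\zeta_n(m_n+g_n)-\zeta_n^2B_n^2/\kappa\\
&=\zeta_nm_n+\tfrac12\zeta_ng_n .
\end{aligned}$$
Hence (L3) gives
$$\phi(u,t)\le\zeta_n\phi(u,p_0)+(1-\zeta_n)\big(\phi(u,p_0)-m_n\big)-\zeta_nm_n-\tfrac12\zeta_ng_n=\phi(u,p_0)-\ell_{n+1},$$
which completes the induction.

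*Proof of (a).* Take $u=\hat x$ in (10). Then $\ell_n$ increases to some $\ell\le R$. By (9), (10) and (S1), the points $t_n,w_n,p_n$ lie in the bounded set $\{y:\phi(\hat x,y)\le R\}$. Let $B$ be an upper bound for $\|Jy-Jp_0\|$ on this set. Summing the increments of $\ell_n$ gives
$$\sum_n(E_n+\zeta_ng_n)\le2R,\qquad\sum_{n:\,\zeta_n>0}g_n^2\le\frac{4B^2R}{\kappa}.\tag{11}$$
By (S2), every weak cluster point of $(t_n)$ lies in $\Lambda$.

We have $\|Jt_{n+1}-Jw_n\|^2=\kappa\zeta_ng_n/2\to0$, so $t_{n+1}-w_n\to0$ by (L1). The tolerances decrease to some $\varepsilon_\infty\in[0,\varepsilon]$. If $n$ is not an anchor step, then $g_n\le\varepsilon_n$. Together with (11), this gives $\limsup g_n\le\varepsilon_\infty$. Since $\phi(\cdot,p_0)$ is Lipschitz on bounded sets,
$$\limsup_n\phi(t_n,p_0)\le\ell+\varepsilon_\infty.\tag{12}$$

**Case 1: $\varepsilon_\infty=0$.** Let $u$ be a weak cluster point of $(t_n)$. Since $u\in\Lambda$, weak lower semicontinuity and (12) give $R\le\phi(u,p_0)\le\ell$. Thus $\ell=R$, and (10) yields $\phi(\hat x,t_n)\le R-\ell_n\to0$. Put $\bar x=\hat x$.

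**Case 2: $\varepsilon_\infty>0$.** Each anchor step has $g_n>\varepsilon_\infty$, so by (11) there are finitely many. Also $(L_n)$ is bounded. Hence $(t_{n_k})$ is a Cauchy sequence, and its limit $\bar x$ lies in $\Lambda$.

By (9), $\phi(\bar x,t_n)$ is nonincreasing after the last anchor step. It tends to $0$ along $(n_k)$, and therefore along the whole sequence. By (L4) and (12),
$$\phi(\bar x,\hat x)\le\phi(\bar x,p_0)-R\le\varepsilon_\infty\le\varepsilon .$$

In both cases $\phi(\bar x,p_{n+1})\le\phi(\bar x,t_n)\to0$, so $t_n\to\bar x$ and $p_n\to\bar x$. If $\varepsilon=0$ or there are infinitely many anchor steps, we are in Case 1. This proves (a).

Since $t_n\to\bar x$, an error bound $\omega$ near $\bar x$ implies
$$d(t_n)\le\omega(\sqrt{E_n})\quad\text{for all large }n.\tag{13}$$
This is the only way in which the error bound is used below.

*Proof of (b).* Call $k\ge1$ *clean* if $[n_{k-1},n_{k+1})$ contains no anchor step. Let $k$ be clean and large. Since $n_k-n_{k-1}\ge n_k/2$, (11) provides $n\in[n_{k-1},n_k)$ with
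$$E_n\le4R/n_k\le n_k^{-2/3}.$$
Put $u=\Pi_\Lambda t_n$. By (9) and (13),
$$\phi(u,t_m)\le d(t_n)^2\le\omega(n_k^{-1/3})^2\qquad(n\le m\le n_{k+1}).$$
Consequently
$$\|t_{n_{k+1}}-t_{n_k}\|\le2\kappa^{-1/2}\,\omega(n_k^{-1/3}).$$
The total contribution of the clean indices to $L_n$ is therefore bounded independently of $n$.

Let $j_n$ be the number of anchor steps in $[1,n]$. Each anchor step spoils at most two indices $k$. An index that contributes to $L_n$ can be spoiled only by a step before $n$. Since $(t_n)$ is bounded, it follows that $L_n\le C(1+j_n)$.

On the other hand, each anchor step $m\le n$ has $g_m>\varepsilon_m\ge\varepsilon_n$. By (11),
$$j_n\le\frac{4B^2R}{\kappa\varepsilon_n^2}\le\frac{4B^2R}{\kappa\varepsilon^2}\,\ln^2\big(e+C(1+j_n)\big).\tag{14}$$
The right side is sublinear in $j_n$, so $(j_n)$ is bounded.

*Proof of (c).* Since $n_k\ge2^k$, we have $\sum_k n_k^{-\gamma/3}<\infty$, so (b) applies. Put $d_n=d(t_n)$ and $u_n=\Pi_\Lambda t_n$. For large $n$ we have $t_{n+1}=w_n$, so (9) and (13) give
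$$d_{n+1}^2\le\phi(u_n,t_{n+1})\le d_n^2-\tfrac12E_n\le d_n^2-\tfrac12(d_n/c)^{2/\gamma}.$$
For $\gamma=1$ this reads $d_{n+1}^2\le(1-\frac1{2c^2})d_n^2$. For $\gamma<1$, Lemma 3 with $a_n=d_n^2$ and $\beta=1/\gamma-1$ gives $d_n=O(n^{-\gamma/(2-2\gamma)})$.

For large $n$, (9) also gives $\phi(u_n,t_m)\le d_n^2$ for all $m\ge n$. Hence $\|u_n-\bar x\|\le\kappa^{-1/2}d_n$. By (S1), $\|u_n-p_{n+1}\|\le\kappa^{-1/2}d_n$. Thus $\|p_{n+1}-\bar x\|\le2\kappa^{-1/2}d_n$, which proves (c).

*Proof of (d).* Put $\Delta_n=R-\ell_n$ and $g_n^+=\max\{g_n,0\}$. Now every $n$ with $g_n>0$ is an anchor step, so
$$E_n+(g_n^+)^2\le C(\Delta_n-\Delta_{n+1}).$$
Define $d_n$ and $u_n$ as in (c). By (9), $\|u_n-w_n\|\le\kappa^{-1/2}d_n\le(R/\kappa)^{1/2}$. Since $R\le\phi(u_n,p_0)$, for large $n$ we obtain
$$\begin{aligned}
\Delta_{n+1}\le R-m_n&\le\phi(u_n,p_0)-\phi(w_n,p_0)+g_n\\
&\le Cd_n+g_n^+\le C(\Delta_n-\Delta_{n+1})^{\gamma/2}.
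\end{aligned}$$
The last inequality uses (13), $\gamma\le1$ and $\Delta_n-\Delta_{n+1}\le R$.

Lemma 3 with $\beta=2/\gamma-1$ gives $\Delta_n=O(n^{-\gamma/(2-\gamma)})$. Finally, (S1) and (10) give $\kappa\|p_{n+1}-\hat x\|^2\le\phi(\hat x,t_n)\le\Delta_n$. ∎

We now show that the exponents in (c) and (d) cannot be improved. It suffices to take $X=Y=\ell^2$, $p_0=0$, $h=b=0$, $D=0$ and one single-valued mapping $T$. We write $P_C$ for the metric projection onto $C$.

Let $\mathcal T_\gamma$ be the class of relatively nonexpansive $T:\ell^2\to\ell^2$ such that, for some $C$,
$$\operatorname{dist}(x,F(T))\le\|x-Tx\|+C\|x-Tx\|^\gamma\qquad(x\in\ell^2).\tag{15}$$
For these data $E_n=\mu_{n,0}\mu_{n,1}\|t_n-Tt_n\|^2$. So (15) gives a Hölder error bound of order $\gamma$ near every solution.

A *deterministic method* chooses an evaluation point $x_n$ and an output $y_n$ as arbitrary functions of $Tx_1,\dots,Tx_{n-1}$. With any deterministic rule for $\alpha_n$, Steps 1–3 form such a method, with $x_n=t_n$ and $y_n=p_n$.

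**Theorem 2.** *Fix a deterministic method and $\gamma\in(0,1]$.*

*(a) If $\gamma<1$, there are $T\in\mathcal T_\gamma$ and $c'>0$ such that $\operatorname{dist}(y_n,F(T))\ge c'n^{-\gamma/(2-2\gamma)}$ for all $n$. If $\gamma=1$, then for each $\theta\in(0,1)$ there is $T\in\mathcal T_1$ such that $\operatorname{dist}(y_n,F(T))\ge\theta^n$ for all $n$.*

*(b) For each $\nu>\gamma/(4-2\gamma)$, there are $T\in\mathcal T_\gamma$ and $c'>0$ such that $\|y_n-P_{F(T)}0\|\ge c'n^{-\nu}$ for all $n$.*

**Proof.** We use a resisting oracle in the sense of Nemirovski and Yudin [21]. Fix a unit vector $e_0$. Once the method has produced $x_n$ and $y_n$, choose a unit vector
$$e_n\perp\{e_0,\dots,e_{n-1},\ x_1,\dots,x_n,\ y_1,\dots,y_n\}.$$
Below we specify closed convex sets $C_n$ that depend only on $e_0,\dots,e_n$, and a nonempty closed convex set $S\subset\bigcap_nC_n$. If $x_n$ has not been queried before, answer $Tx_n=P_{C_n}x_n$. Otherwise repeat the earlier answer. At points that are never queried, put $T=P_S$.

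Let $\varrho_n=\operatorname{dist}(x_n,C_n)$. It suffices to check that
$$\operatorname{dist}(P_{C_n}x_n,S)\le C\varrho_n^\gamma\qquad(n\ge1).\tag{16}$$
Indeed, (16) gives (15) with $S$ in place of $F(T)$. Since $T$ fixes every point of $S$, it follows that $F(T)=S$. Each value $Tx$ is the projection of $x$ onto a convex set containing $S$, so $\|Tx-u\|\le\|x-u\|$ for $u\in S$. The second condition in Definition 1 follows from (15), because $S$ is weakly closed. Thus $T\in\mathcal T_\gamma$.

(a) Let $a_i=i^{-1/(2-2\gamma)}$ if $\gamma<1$, and $a_i=\theta^i$ if $\gamma=1$. In both cases
$$A_n:=\Big(\sum_{i>n}a_i^2\Big)^{1/2}\le Ca_n^\gamma .$$
Put $x^*=\sum_{i\ge1}a_ie_i$, $S=\{x^*\}$, and
$$C_n=\Big\{z:\ \langle z,e_i\rangle=a_i\ (1\le i\le n),\ \ \Big\|z-\sum_{i=1}^na_ie_i\Big\|\le A_n\Big\}.$$
Since $x_n\perp e_n$, we have $\varrho_n\ge a_n$. The set $C_n$ contains $x^*$ and has diameter at most $2A_n\le C\varrho_n^\gamma$. This proves (16).

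Since $y_n\perp e_i$ for $i\ge n$, we have $\|y_n-x^*\|^2\ge\sum_{i\ge n}a_i^2$. This gives both bounds in (a).

(b) Let $a_i=i^{-\nu-1/2}$. The condition on $\nu$ says exactly that $A:=\sum_{i\ge1}a_i^{2-\gamma}$ is finite. Writing $z^{(i)}=\langle z,e_i\rangle$, put
$$C_n=\big\{z:\ z^{(0)}\ge A,\ \ z^{(0)}+a_i^{\gamma-1}z^{(i)}\ge A+a_i^\gamma\ \ (1\le i\le n)\big\},\qquad S=\bigcap_nC_n .$$
The point $x^*=Ae_0+\sum_{i\ge1}a_ie_i$ lies in $S$. For $z\in S$,
$$\langle z-x^*,x^*\rangle=\sum_{i\ge1}a_i^{2-\gamma}\big[z^{(0)}-A+a_i^{\gamma-1}(z^{(i)}-a_i)\big]\ge0 .$$
Hence $x^*=P_S0$. As in (a), $\|y_n-x^*\|^2\ge\sum_{i\ge n}a_i^2\ge n^{-2\nu}/(2\nu)$.

It remains to prove (16). Let $z=P_{C_n}x_n$. Then $z-x_n\in\operatorname{span}\{e_0,\dots,e_n\}$, while $x_n\perp e_i$ for $i\ge n$. Therefore $z^{(i)}=0$ for $i>n$, and $|z^{(n)}|\le\varrho_n$.

Put $\lambda=\max\{A+a_n^\gamma-z^{(0)},0\}$. Since $(a_i)$ decreases, $z+\lambda e_0\in S$. The constraint $z^{(0)}\ge A$ gives $\lambda\le a_n^\gamma$, and the $n$th constraint gives $\lambda\le a_n^{\gamma-1}\varrho_n$. Thus
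$$\lambda\le(a_n^\gamma)^{1-\gamma}(a_n^{\gamma-1}\varrho_n)^\gamma=\varrho_n^\gamma ,$$
which is (16). ∎

The proof of Theorem 1 uses the basic step only through Lemma 2 and (13). It therefore applies to other methods as well.

**Corollary 1.** *Let $\Lambda$ be any nonempty closed convex subset of $Y$. Replace Step 1 by any rule that produces $p_{n+1}$ and $E_n\ge0$ satisfying (S1) and (S2). Then Theorem 1 holds, with (13) in place of the error bound.*

In particular, the proximal point algorithm can be made strongly convergent without losing the linear and superlinear rates of Rockafellar [22] and Luque [23].

**Corollary 2.** *Let $M$ be a maximal monotone operator on a Hilbert space with $\Lambda=M^{-1}0\ne\emptyset$. Let $\inf\tau_n>0$ and $\varepsilon>0$. Run Steps 1–3 with*
$$p_{n+1}=(I+\tau_nM)^{-1}t_n,\qquad E_n=\|t_n-p_{n+1}\|^2,\qquad\alpha_n=0 .$$
*Then $p_n\to\bar x\in\Lambda$ in norm, and $\|\bar x-P_\Lambda p_0\|^2\le\varepsilon$.*

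*Suppose also that $\operatorname{dist}(x,\Lambda)\le c\|v\|$ for all $x$ near $\bar x$ and all $v\in Mx$. Then, for all large $n$,*
$$p_{n+1}=(I+\tau_nM)^{-1}p_n,\qquad
\operatorname{dist}(p_{n+1},\Lambda)\le\frac{c}{\sqrt{c^2+\tau_n^2}}\operatorname{dist}(p_n,\Lambda).$$
*If in addition $\tau_n\to\infty$, the convergence is superlinear.*

**Proof.** Firm nonexpansiveness of the resolvent gives (S1). Since $(t_n-p_{n+1})/\tau_n\in Mp_{n+1}$, sequential weak–strong closedness of the graph of $M$ gives (S2).

Under the additional hypothesis, $d(p_{n+1})\le c\tau_n^{-1}\sqrt{E_n}$ for large $n$. Hence $d(t_n)\le(1+c/\tau_n)\sqrt{E_n}$. By Corollary 1 there are finitely many anchor steps, so eventually $t_n=p_n$. The stated factor now follows from $d(p_{n+1})^2+E_n\le d(p_n)^2$. Finally, $d(p_n)\le\|p_n-\bar x\|\le2d(p_n)$ for large $n$, which gives the last assertion. ∎

**Remark 1.** The constants in Theorem 1(c) depend on the problem and on $\varepsilon$. If the error bound holds on all of $\{t:\phi(\hat x,t)\le R\}$, the constant $C$ in (14) is independent of $\varepsilon$. There are then $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ anchor steps as $\varepsilon\to0$. For any given $\omega$ with $\omega(0+)=0$, the summability condition in (b) holds once the $n_k$ grow fast enough.

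**Remark 2.** Let $Y$ be a Hilbert space, let $\delta_n=\delta$ and $\tau_n=\tau$, and put $Q=P_X(I-\delta D)$. The usual Hölder error bound reads $\operatorname{dist}(x,\Lambda)\le c\,\varrho(x)^\gamma$ for $x\in X$ near $\bar x$, where
$$\varrho(x)=\|x-Qx\|+\|x-\Upsilon_\tau x\|+\max_i\operatorname{dist}(x,T_ix).$$
It implies the bound of Definition 2 with the same $\gamma$. Indeed, $Q$ is nonexpansive and fixes $\bar x$, so (7) gives $\|t-Qt\|+\varrho(Qt)\le Cr(t)$. It remains to use $d(t)\le\|t-Qt\|+c\,\varrho(Qt)^\gamma$ for $t$ near $\bar x$.

## 4. Numerical Example

**Example 1.** We use the data of [2, Example 1], with the trifunction written in antisymmetric form:
$$Y=\mathbb R,\quad X=[0,5],\quad h(y,x;w)=(y-x)(y+x+w),$$
$$b(x,y)=xy,\quad Dx=2x,\quad Tx=[0,x/7].$$
Then $\Lambda=\{0\}$, $\sigma=\frac12$ and $\kappa=1$. Choose $\delta_n=\tau_n=\frac14$, $\mu_{n,0}=\mu_{n,1}=\frac12$, $v_{n,1}=0$ and $\alpha_n=0$. For $t_n\in X$,
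$$q_n=\tfrac12t_n,\qquad v_{n,0}=\tfrac14t_n,\qquad p_{n+1}=\tfrac18t_n,\qquad E_n=\tfrac{15}{64}t_n^2 .$$

**Table 1.** The first iterations for $p_0=1$, $\varepsilon=1$ and $n_k=2^k$, rounded to three decimals.

| $n$ | $t_n$ | $g_n$ | $\varepsilon_n$ | $\zeta_n$ |
|---|---|---|---|---|
| 1 | 1.000 | 0.648 | 1.000 | 0 |
| 2 | 0.125 | 0.850 | 0.782 | 0.439 |
| 3 | 0.447 | 0.562 | 0.782 | 0 |
| 4 | 0.056 | 0.657 | 0.770 | 0 |

Here $\ell_4>0.32$. By induction, for $n\ge4$ we have $g_n<0.68$ and $L_n\le1$, and hence $\varepsilon_n>0.76$. So $n=2$ is the only anchor step, and $t_{n+1}=t_n/8$ for all $n\ge3$.

By contrast, Halpern weights with $\sum\zeta_n=\infty$ give $t_{n+1}\ge\zeta_np_0$. The errors are then not even summable.

## 5. Conclusions

Under Assumption 1, an anchor triggered by a computable gap makes the inertial iteration converge in norm in every 2-uniformly convex, uniformly smooth space. With $\varepsilon=0$ the limit is $\Pi_\Lambda p_0$. With any $\varepsilon>0$ the limit is an exact solution within Lyapunov distance $\varepsilon$ of that point, and a Hölder error bound switches the anchor off after finitely many uses.

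Under a linear error bound in $\ell^2$, reaching the exact nearest solution has optimal exponent $1/2$, whereas every positive accuracy allows linear convergence. The lower bounds concern deterministic methods and relatively nonexpansive mappings, which need not be continuous. We make no optimality claim for narrower classes.
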